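\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm,bm}
\usepackage[margin=3cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\tail}{\bar\Phi}

\title{One-sided sign-flipping score tests at small levels\\ need no condition on the upper tail}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sign-flipping of independent score contributions gives a valid test when the contributions are symmetric or satisfy Lindeberg's condition. Strongly overdispersed counts and costs may satisfy neither, but their lower tail is light. We show that this is enough for the right-tailed test at small levels. If the negative contributions are individually negligible, the asymptotic size is at most $\alpha$ for every $\alpha$ below an absolute constant $\alpha_0$, even with infinite variance or a few dominant observations. We do not compute $\alpha_0$, but show that it cannot exceed $1/64$. For all $\alpha<7/64$ the asymptotic size is at most $3\alpha$, and the factor cannot be lowered to $2.28$. If samples with a dominant contribution are not allowed to reject, the threshold for validity is the normal tail probability at exactly two standard deviations. We extend these results to effective scores under a moment of order above $4/3$. For scores bounded below, with known nuisance parameters, we also cover levels that tend to zero.
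\end{abstract}

\section{Introduction}

We study one-sided tests in generalized linear models (GLMs) whose mean is correct but whose responses may have a much heavier upper tail than the model allows. The test in question is that of Hemerik et al.\ (2020), which compares the score with copies in which the individual contributions receive random signs.

The known guarantees for this test are of two kinds. The first uses symmetry. Symmetric contributions give validity for every sample size, and symmetry or approximate symmetry also underlies the results for infinite variance and for few clusters (Cavaliere et al., 2013; Canay et al., 2017). The second uses a central limit theorem (Romano, 1990; Hemerik et al., 2020). The strongest result of this kind for GLMs that we know is due to De Santis et al.\ (2025), who allow arbitrarily misspecified variances but keep Lindeberg's condition. Both kinds of argument show that the observed and flipped scores have nearly the same distribution.

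In the arXiv version of Hemerik et al.\ (2020), Lindeberg's condition is printed with the event $\{\nu_i/\sqrt n>\epsilon\}$, without an absolute value. The proof there uses the usual two-sided condition, so this is evidently a misprint. It does raise a question: what does half of Lindeberg's condition give? For a nonnegative response, one half typically holds automatically, and the other is the one that overdispersion threatens. Without that half, the observed and flipped scores can have different limits, so the existing arguments do not apply.

We find that control of the lower tail makes the right-tailed test asymptotically valid at all sufficiently small levels, with no correction factor. The restriction on the level is needed: at $\alpha=0.05$ the size can exceed $0.063$. We are not aware of an earlier guarantee of this kind for sign-flipping.

The closest earlier work concerns other procedures. Pinelis (2016) bounds lower tails of sums of nonnegative variables, given their second moments. Gaffke (2005) proposed a test for the mean of nonnegative variables that uses exponential multipliers. Vlassis and Thomas (2026) proved it valid, and Ming et al.\ (2026) proved it efficient. We rely on the theorem of Vlassis and Thomas. Our main step is a comparison between tails of weighted sums of signs and of exponentials, uniform in the weights.

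Section 2 treats known nuisance parameters and Section 3 estimated ones. Section 4 concerns the very small levels used in multiple testing. The appendices contain the proofs.

\section{Known nuisance parameters}

For each $n$, let $\nu_1,\dots,\nu_n$ be independent and integrable, with distributions that may depend on $n$. The main example is $\nu_i=x_i(Y_i-\mu_i)$, the score contribution in a GLM with canonical link. We test
\[
H_0:\ \EE\nu_i\le0\quad\text{for all } i .
\]
Write $S=\sum_i\nu_i$, $V=(\sum_i\nu_i^2)^{1/2}$ and $\nu_i^\pm=\max(\pm\nu_i,0)$. With independent uniform signs $g_i$, the sign-flipping $p$-value is
\[
p=\PP\Big(\sum_i g_i\nu_i\ge S\ \Big|\ \nu_1,\dots,\nu_n\Big).
\]
Throughout, $Z$ is standard normal with density $\phi$ and upper tail $\tail$, and $E_0,E_1,\dots$ are standard exponential. These variables are independent of each other and of the data. A ratio with denominator $V=0$ is read as $\infty$.

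\begin{assumption}\label{as}
As $n\to\infty$, $\EE(\max_i\nu_i^-)/V\to0$ in probability.
\end{assumption}

This holds if $V^2/n$ is bounded away from zero in probability and, for every $\epsilon>0$,
\[
\frac1n\sum_i\EE\big(\nu_i^2\,\mathbf 1\{\nu_i<-\epsilon\sqrt n\}\big)\to0 .
\]
In particular it holds for samples from any fixed nondegenerate distribution with $\EE(\nu_1^-)^2<\infty$. It also holds if $Y_i\ge0$, $x_i\ge0$, the products $x_i\mu_i$ are bounded and $V\to\infty$ in probability.

\subsection{Level of the one-sided test}

\begin{theorem}\label{main}
There are an absolute constant $\alpha_0>0$ and constants $\epsilon_\alpha>0$, depending only on $\alpha$, such that the following statements hold under $H_0$ and Assumption \ref{as}.
\begin{itemize}
\item[(a)] If $\alpha\le\alpha_0$, then $\limsup_n\PP(p\le\alpha)\le\alpha$.
\item[(b)] If $\alpha<7/64$, then $\limsup_n\PP(p\le\alpha)\le3\alpha$.
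\item[(c)] If $0<\alpha<\tail(2)\approx0.0228$, then
$\limsup_n\PP(p\le\alpha,\ \max_i|\nu_i|\le\epsilon_\alpha V)\le\alpha$.
\end{itemize}
\end{theorem}

Normal contributions attain the bound in (a). Hence for $\alpha\le\alpha_0$ the worst asymptotic size is exactly $\alpha$. Part (c) concerns a test that declines to reject when one contribution is too prominent. Its cut-off does not shrink with $n$.

In practice one uses the identity and $w-1$ random sign vectors, and rejects if fewer than $l=\lfloor\alpha w\rfloor$ of the randomly flipped sums are at least $S$.

\begin{corollary}[Random flips]\label{mc}
Let $1\le l<w$ and $B\sim\mathrm{Beta}(l,w-l)$. Under $H_0$ and Assumption \ref{as}, the upper limit of the rejection probability of this test is at most
\[
\min\big\{\,l/w+\PP(B>\alpha_0),\ \ 3l/w+\PP(B\ge7/64)\,\big\}.
\]
\end{corollary}

The two extra terms decrease exponentially in $w$ when $\alpha<\alpha_0$ and $\alpha<7/64$, respectively.

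\subsection{Signs and exponential multipliers}

For weights $a_i\ge0$ with $\sum_ia_i^2=1$, define
\[
F(x)=\PP\Big(\sum_ia_ig_i\ge x\Big),\qquad G(x)=\PP\Big(\sum_ia_i(1-E_i)\ge x\Big).
\]
The multipliers $g_i$ and $1-E_i$ have the same mean, variance and upper endpoint. The second is skewed to the left, which suggests that $G\le F$ in the tail. However, $F$ is a step function, and its steps can be of the same order as the effect of the skewness. The next result says when skewness prevails.

\begin{theorem}\label{comp}
There are an absolute constant $\alpha_0>0$ and constants $\epsilon_\alpha>0$ such that, for all $n$, all such weights and all $x$:
\begin{itemize}
\item[(a)] if $F(x)\le\alpha_0$, then $G(x)\le F(x)$;
\item[(b)] if $x\ge1$, and in particular if $F(x)<7/64$, then $G(x)\le3F(x)$;
\item[(c)] if $0<\alpha<\tail(2)$, $\max_ia_i\le\epsilon_\alpha$ and $F(x)\le\alpha$, then $G(x)\le\alpha$.
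\end{itemize}
\end{theorem}

These are the constants of Theorem \ref{main}. For contributions bounded below, we also obtain a finite-sample statement with an observable correction.

\begin{proposition}\label{finite}
Suppose that $H_0$ holds and that $\nu_i\ge-b$ for all $i$, where $b>0$ is a constant. Then, for every $n$,
\[
\PP(p+4b/V\le\alpha)\le\alpha\quad(\alpha\le\alpha_0),\qquad
\PP(3p+4b/V\le\alpha)\le\alpha\quad(\alpha\le0.3).
\]
\end{proposition}

\subsection{Limits of the robustness}

Control of the upper tail alone does not protect the right-tailed test. Take $\pi_i>0$ with $\sum_{i\ge1}\pi_i\le\epsilon<1/2$, and put $\delta_i=\{\pi_i/(1-\pi_i)\}^{1/2}$. Let $\nu_i=-1/\delta_i$ with probability $\pi_i$ and $\nu_i=\delta_i$ otherwise. These variables have mean $0$ and variance $1$, and are at most $1$. With probability at least $1-\epsilon$ they are all positive, and then $p=2^{-n}$.

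The restrictions on the level are needed even in a correctly specified model for rare events.

\begin{proposition}\label{sharp}
Let $\nu_i=Y_i-\lambda/n$ with independent $Y_i\sim\mathrm{Poisson}(\lambda/n)$. Then $H_0$ and Assumption \ref{as} hold. In each of the following cases, $\lambda$ can be chosen to give the stated inequality.
\begin{itemize}
\item[(a)] For $1/64<\alpha\le0.0165$: $\liminf_n\PP(p\le\alpha)>\alpha$.
\item[(b)] For $\alpha$ slightly above $1/16$: $\liminf_n\PP(p\le\alpha)>2.28\,\alpha$. For $\alpha=0.05$: $\liminf_n\PP(p\le\alpha)>0.063$.
\item[(c)] For any $\alpha\in(\tail(2),1/2)$ and $\epsilon>0$:
$\liminf_n\PP(p\le\alpha,\ \max_i|\nu_i|\le\epsilon V)>\alpha$.
\end{itemize}
\end{proposition}

Thus $\alpha_0\le1/64$, and the threshold $\tail(2)$ in Theorem \ref{main}(c) is sharp.

\section{Estimated nuisance parameters}

\subsection{Effective scores}

Estimation replaces $\bm\nu=(\nu_1,\dots,\nu_n)$ by a vector $\hat{\bm\nu}$ with dependent entries. It is enough that the change is small relative to $V$. Below, $\|\cdot\|$ is the Euclidean norm.

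\begin{proposition}\label{pert}
Suppose that $\bm\nu$ satisfies $H_0$ and Assumption \ref{as}, and that
\begin{equation}\label{close}
\Big|\sum_i(\hat\nu_i-\nu_i)\Big|+\|\hat{\bm\nu}-\bm\nu\|=o_\PP(V).
\end{equation}
Then the conclusions of Theorem \ref{main} and Corollary \ref{mc} hold for the tests computed from $\hat{\bm\nu}$.
\end{proposition}

Consider independent responses and a GLM with canonical link. Under the hypothesis $\beta=\beta_0$ we have $\EE Y_i=\mu_i=h(\eta_i)$, where $\eta_i=x_i\beta_0+\bm z_i'\bm\gamma_0$ and $\bm\gamma_0$ is fixed and unknown. Let $\tilde x_i$ be the residuals from the regression of $x_i$ on $\bm z_i$ with weights $h'(\eta_i)$. The effective score contributions are $\nu_i=\tilde x_i(Y_i-\mu_i)$. Let $\hat\nu_i$ be the same quantities evaluated at the maximum likelihood estimate $\hat{\bm\gamma}$ under $\beta=\beta_0$.

\begin{theorem}\label{glm}
Let $h$ be twice continuously differentiable on $\mathbb R$, with $h'>0$. Let the covariates be nonrandom and uniformly bounded, with the eigenvalues of $n^{-1}\sum_i\bm z_i\bm z_i'$ bounded away from zero. Suppose that $\beta=\beta_0$ and that
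\begin{itemize}
\item[(i)] $\EE|Y_i|^r$ is uniformly bounded for some $r>4/3$;
\item[(ii)] $V^2/n$ is bounded away from zero in probability;
\item[(iii)] $\EE\max_i\nu_i^-=o(\sqrt n)$.
\end{itemize}
Then the conclusions of Theorem \ref{main} and Corollary \ref{mc} hold for the tests computed from $\hat{\bm\nu}$.
\end{theorem}

For nonnegative responses, (iii) holds if the $Y_i^2$ with $\tilde x_i<0$ are uniformly integrable. Observations with $\tilde x_i\ge0$ may have infinite variance. The sign matters because a large response with $\tilde x_i<0$ gives a large negative contribution.

\subsection{An example}

Heavy tails in all observations can be allowed in an unbalanced design. Let $x_i$ indicate an exposed group of size $n_1$, let the intercept be the only nuisance parameter, and let $\beta_0=0$. Then
\[
\nu_i=(x_i-n_1/n)(Y_i-\mu),\qquad \hat\nu_i=(x_i-n_1/n)(Y_i-\bar Y).
\]
Suppose the $Y_i\ge0$ are i.i.d.\ with $\PP(Y_i>y)\sim cy^{-\kappa}$, where $c>0$ and $1<\kappa<2$. Let $n_1\to\infty$ and $n_1/n\to0$.

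The largest exposed response shows that $V/n_1^{1/\kappa}$ is bounded away from zero in probability. Moreover,
\[
\EE\max_i\nu_i^-\le\mu+\frac{n_1}{n}\EE\max_iY_i=O(1+n_1n^{1/\kappa-1})=o(n_1^{1/\kappa}).
\]
Finally $\sum_i\hat\nu_i=S$ and $\|\hat{\bm\nu}-\bm\nu\|\le\sqrt{n_1}\,|\bar Y-\mu|$. So Proposition \ref{pert} applies, although every response is skewed and has infinite variance.

\section{Levels tending to zero}

When many responses are tested, the level of each test eventually falls below $\alpha_0$, whatever its value. A bound on the relative error is then required. We return to the independent contributions of Section 2.

\begin{theorem}\label{small}
Suppose that $H_0$ holds and that $\nu_i\ge-b_n$ for constants $b_n>0$. Put $\tau_n^2=\sum_i\EE(\nu_i^-)^2$. If $\alpha_n\to0$ and $\log(1/\alpha_n)=o\{(\tau_n/b_n)^{2/3}\}$, then
\[
\PP(p\le\alpha_n)\le\{1+o(1)\}\alpha_n .
\]
\end{theorem}

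For example, consider $m_n\to\infty$ hypotheses with known nuisance parameters, for which $\tau_n/b_n\ge c\sqrt n$ uniformly. Bonferroni's procedure applied to the sign-flipping $p$-values then asymptotically controls the familywise error rate at any fixed level, provided $\log m_n=o(n^{1/3})$. This is the range obtained for self-normalized sums under third moments (Jing et al., 2003). Here the upper tail needs no moment beyond the mean.

\section*{Discussion}

A sign-flipping test can be valid even when the flipped scores do not approximate the distribution of the observed score. For the right-tailed test at small levels, it suffices that no negative contribution is influential. The same holds for the left-tailed test with the tails exchanged. A two-sided test does not benefit.

At conventional levels the excess size can be removed by rejecting only when both $p$ and $\tail(S/V)$ are at most $\alpha$. This rule stays valid for finite $n$ under symmetry. By Lemmas \ref{gauss} and \ref{qvalid}, it is asymptotically valid under Assumption \ref{as} for all $\alpha\le\tail(1)$.

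We have not obtained useful numerical values for $\alpha_0$ or $\epsilon_\alpha$. Proposition \ref{sharp} suggests that Theorem \ref{main}(a) may hold for every $\alpha<1/64$, but we have not proved this.

\appendix
\section{Quoted results and lemmas}

We use the following known results. The second, whose proof is computer-assisted, is needed only for the statements involving the factor $3$.

\begin{itemize}
\item[(R1)] If $X_1,\dots,X_n\ge0$ are independent with $\EE X_i\le1$, then $K=\PP\{\sum_i(X_i-1)E_i\le E_0\mid X_1,\dots,X_n\}$ satisfies $\PP(K\le u)\le u$ for all $u\in[0,1]$ (Vlassis and Thomas, 2026; see Ming et al., 2026, Theorem 2.1).
\item[(R2)] $F(1)\ge7/64$ for all weights with $\sum_ia_i^2=1$ (Hollom and Portier, 2023).
\item[(R3)] A log-concave density with variance $s^2$ is bounded by $1/s$ (Lov\'asz and Vempala, 2007). This applies to nonzero linear combinations of the $E_i$.
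\item[(R4)] Let $\xi$ have a density, mean $0$ and variance $1$. If $\EE\{\xi f(\xi)\}=\EE\{\tau f'(\xi)\}$ for a random variable $\tau$ and all Lipschitz $f$, then the Kolmogorov and Wasserstein distances from $\xi$ to $Z$ are at most $\EE|\tau-1|$ (by the bounds on Stein's equation in Chen et al., 2011, Chapter 2).
\item[(R5)] There is a function $m\le\mathbf 1_{[0,\infty)}$ with $\int(\mathbf 1_{[0,\infty)}-m)=\pi$, such that $m'$ is integrable and $\int e^{itu}m'(u)\,du=0$ for $|t|\ge1$. This is Beurling's minorant (Vaaler, 1985).
\item[(R6)] Let $\xi$ have mean $0$, variance $1$ and cumulants $|\kappa_j|\le j!/\Delta^{j-2}$ for $j\ge3$. As $\Delta\to\infty$, $\PP(\pm\xi\ge x)/\tail(x)\to1$, uniformly in such $\xi$ and in $0\le x\le o(\Delta^{1/3})$ (Saulis and Statulevi\v cius, 1991, Lemma 2.3).
\end{itemize}

The interpolation in Lemma \ref{gauss} follows Sz\'ekely and Bakirov (2003) and Hallman (2024). Hallman reduces tail comparisons for gamma sums to the location of inflection points, and conjectures a bound on them similar in form to the following one.

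\begin{lemma}\label{convex}
Let $\sigma>0$ and $a_1\ge\dots\ge a_n>0$, and let $U=\sigma Z+\sum_ja_j(E_j-1)$ have variance $s^2$. The density $f$ of $U$ is convex on $(-\infty,-a_1-\sqrt{s^2-a_1^2}\,]$. If $n\ge2$, this also holds for $\sigma=0$.
\end{lemma}

\begin{proof}
Let $f_j$ be the density of $U+a_jE_0$. The transform $M(\theta)=\EE e^{-\theta U}$ satisfies
\[
M'(\theta)=\theta M(\theta)\Big\{\sigma^2+\sum_j\frac{a_j^2}{1+a_j\theta}\Big\},
\]
and $f_j$ has transform $M(\theta)/(1+a_j\theta)$. Hence
\begin{equation}\label{ode}
f=f_j+a_jf_j',\qquad -uf(u)=\sigma^2f'(u)+\sum_ja_j^2f_j'(u).
\end{equation}
Since $f$ is a mixture of $N(\cdot,\sigma^2)$ densities whose means are bounded below, $f''>0$ far to the left. Let $-y$ be the smallest zero of $f''$. At this point $f'>0$, $f'''\le0$, and $f_j''=\EE f''(-y-a_jE_0)>0$.

Evaluate the second identity in \eqref{ode} and its first two derivatives at $-y$. Using the first identity, we get
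\[
yf=s^2f'-\sum_ja_j^3f_j'',\qquad
yf'-f=\sum_ja_j^2f_j'',\qquad
2f'=\sum_ja_jf_j''-\sigma^2f'''.
\]
Put $c_j=a_jf_j''/f'>0$. The third equation gives $\sum_jc_j\le2$, and the first two give
\[
y^2=s^2+\sum_jc_j\,a_j(y-a_j).
\]
Suppose $y>a_1+\sqrt{s^2-a_1^2}$. Then $y\ge a_1+a_j$ for $j\ge2$, so $a_j(y-a_j)\le a_1(y-a_1)$ for all $j$. Therefore $y^2\le s^2+2a_1(y-a_1)$, that is, $(y-a_1)^2\le s^2-a_1^2$. This is a contradiction.

For $\sigma=0$ and $n\ge2$ the density is bounded and continuous, and the claim follows by letting $\sigma\downarrow0$.
\end{proof}

\begin{lemma}\label{gauss}
$G(x)\le\tail(x)$ for all $x\ge1$.
\end{lemma}

\begin{proof}
For $0<c<\max_ja_j$ let $U_c=\sigma_cZ+\sum_j\min(a_j,c)(E_j-1)$, where $\sigma_c>0$ makes the variance equal to $1$. Let $M_c(\theta)=\EE e^{-\theta U_c}$. On an open interval where $k=\#\{j:a_j>c\}$ is constant,
\[
\partial_cM_c(\theta)=-kc^2\theta^3M_c(\theta)/(1+c\theta).
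\]
Fourier inversion, justified by the normal component, gives
\[
\partial_c\PP(U_c\le-x)=-kc^2f_c''(-x),
\]
where $f_c$ is the density of $U_c+cE_0$. This variable has mean $c$, variance $1+c^2$ and largest weight $c$. By Lemma \ref{convex}, $f_c$ is convex on $(-\infty,-1]$. So the continuous function $c\mapsto\PP(U_c\le-x)$ is nonincreasing. Its limits at the two ends are $\tail(x)$ and $G(x)$.
\end{proof}

The analogue of $p$ with exponential multipliers is
\[
q=q(\bm\nu)=\PP\Big(\sum_i|\nu_i|(1-E_i)\ge S\ \Big|\ \bm\nu\Big).
\]
If $V>0$, then with $a_i=|\nu_i|/V$ we have
\begin{equation}\label{pq}
p=F(S/V),\qquad q=G(S/V).
\end{equation}
If $V=0$, then $p=q=1$.

Write $N_\pm=\sum_i\nu_i^\pm(1-E_i)$. These two sums are independent given $\bm\nu$, and $q=\PP(N_++N_-\ge S\mid\bm\nu)$. If $H_0$ holds and $\nu_i\ge-b$, then (R1) with $X_i=1+\nu_i/b$ shows that
\begin{equation}\label{K}
K=\PP(N_+-N_-+bE_0\ge S\mid\bm\nu)\quad\text{satisfies}\quad\PP(K\le u)\le u .
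\end{equation}

\begin{lemma}\label{Kq}
If $\nu_i\ge-b$ for all $i$, then $K\le q+4b/V$.
\end{lemma}

\begin{proof}
Fix $\bm\nu$ with $V>0$, and let $\sigma_\pm^2$ be the variance of $N_\pm$. By (R3), deleting $bE_0$ from \eqref{K} changes $K$ by at most $b/V$. If $\sigma_-=0$ we are done.

Otherwise, integration by parts gives $\EE\{N_-f(N_-)\}=\EE\{\tau f'(N_-)\}$ with $\tau=\sum_i(\nu_i^-)^2E_i$. Here
\[
\EE|\tau-\sigma_-^2|\le\Big\{\sum_i(\nu_i^-)^4\Big\}^{1/2}\le b\sigma_- .
\]
By (R4), both $N_-$ and $-N_-$ are within Kolmogorov distance $b/\sigma_-$ and Wasserstein distance $b$ of $\sigma_-Z$. If $\sigma_+>0$, the distribution function of $N_+$ is Lipschitz with constant $1/\sigma_+$, by (R3). So both $N_+\pm N_-$ are within Kolmogorov distance $b/\max(\sigma_-,\sigma_+)\le\sqrt2\,b/V$ of $N_++\sigma_-Z$. The result follows since $1+2\sqrt2<4$.
\end{proof}

\begin{lemma}\label{qvalid}
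Under $H_0$, Assumption \ref{as} and \eqref{close}, $\limsup_n\PP\{q(\hat{\bm\nu})\le u\}\le u$ for every $u\in[0,1]$.
\end{lemma}

\begin{proof}
We first show that $q$ is stable. Take fixed vectors for which the left side of \eqref{close} equals $\eta V$, with $V>0$. The variables $\sum_i\{|\nu_i|(1-E_i)-\nu_i\}$ and $\sum_i\{|\hat\nu_i|(1-E_i)-\hat\nu_i\}$ differ by at most $\eta V$ in $L^1$. Markov's inequality at $\sqrt\eta\,V$ and (R3) give
\begin{equation}\label{stable}
|q(\hat{\bm\nu})-q(\bm\nu)|\le2\sqrt\eta .
\end{equation}

Next we truncate. Let $b=\EE\max_i\nu_i^-$. For large $n$ we have $b>0$, since $b=0$ and $H_0$ force $V=0$. Put $m_i=\EE(\nu_i^--b)^+$ and $\rho=\PP(\max_i\nu_i^-\le b)>0$. As in the threshold proof of the prophet inequality (Samuel-Cahn, 1984), bound the maximum from below by the first $\nu_i^-$ that exceeds $b$. By independence,
\[
b\ge b(1-\rho)+\sum_im_i\,\PP(\nu_j^-\le b\text{ for all }j<i)\ge b(1-\rho)+\rho\sum_im_i .
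\]
Hence $\sum_im_i\le b$.

The variables $\tilde\nu_i=\nu_i+(\nu_i^--b)^+-m_i$ are independent, satisfy $H_0$ and are at least $-2b$. Also $\EE\sum_i|\tilde\nu_i-\nu_i|\le2b$, so $\tilde{\bm\nu}$ satisfies \eqref{close} by Assumption \ref{as}. Thus $b/\|\tilde{\bm\nu}\|\to0$ and, by \eqref{stable}, $q(\tilde{\bm\nu})-q(\hat{\bm\nu})\to0$ in probability. Now apply \eqref{K} and Lemma \ref{Kq} to $\tilde{\bm\nu}$.
\end{proof}

\section{Proofs of the main results}

\noindent\textbf{Proof of Theorem \ref{comp}(a).}
Here $c$ and $C$ denote positive absolute constants that may change between occurrences. If $x\le0$ then $F(x)\ge1/2$, and if $x\ge\sum_ia_i$ then $G(x)=0$. So assume $0<x<\sum_ia_i$. The continuous function
\[
\theta\mapsto\sum_ia_i\tanh(\theta a_i)-2\Big\{\sum_i\frac{a_i^2}{\cosh^2(\theta a_i)}\Big\}^{1/2}
\]
equals $-2$ at zero and tends to $\sum_ia_i$ at infinity. Choose $\theta>0$ at which it equals $x$. Put $t_i=\theta a_i$ and
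\[
v=\sum_i\frac{t_i^2}{\cosh^2t_i},\qquad
\tilde v=\sum_i\frac{t_i^2}{(1+t_i)^2},\qquad
\Lambda=\sum_i\min(t_i^3,1),
\]
\[
d=\sum_i\Big(t_i\tanh t_i-\frac{t_i^2}{1+t_i}\Big),\qquad
D=\sum_i(t_i\tanh t_i-\log\cosh t_i).
\]

We tilt both sums exponentially with the same parameter $\theta$. Let $W=\sum_it_i(g_i^*-\tanh t_i)$, where the $g_i^*$ are independent signs with means $\tanh t_i$. Let $\tilde W=\sum_it_i(1-E_i)/(1+t_i)$. These centred sums have variances $v$ and $\tilde v$. With $k(u)=e^{-u}\mathbf 1\{u\ge0\}$, put
\[
A=\EE k(W+2\sqrt v),\qquad \tilde A=\EE k(\tilde W+2\sqrt v-d).
\]
The change of measure gives
\begin{equation}\label{tilt}
F(x)=e^{-D+2\sqrt v}A,\qquad \frac{G(x)}{F(x)}=e^{-\Delta}\frac{\tilde A}{A},
\end{equation}
where $\Delta=\sum_i\delta(t_i)$ and $\delta(t)=\log\cosh t-t+\log(1+t)$.

We have $\delta'(t)=\tanh t-t/(1+t)>0$ for $t>0$, and $\delta(t)\sim t^3/3$ at zero. Hence $\Delta\ge c\Lambda$. On the other hand, $|d|$, $|v-\tilde v|$, $|D-v/2|$ and the sums of the third absolute moments of the terms of $W$ and $\tilde W$ are all at most $C\Lambda$. Indeed, each arises by summing a function of $t_i$ that is bounded and is $O(t^3)$ at zero. For the third moments of $W$ this function is $t^3(1-\tanh^4t)$.

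\emph{Case 1: $v\ge v_0$ and $\Lambda\le\eta v$.} The absolute constants $\eta>0$ and $v_0\ge1$ are chosen below. For small $\eta$ we have $\tilde v\ge v/2$. Define
\[
J(v,y)=\EE k(\sqrt vZ+y)=\int_0^\infty\frac{e^{-u}}{\sqrt v}\,\phi\Big(\frac{u-y}{\sqrt v}\Big)du .
\]
Since $k$ has total variation $2$, the Berry--Esseen theorem gives
\[
|A-J(v,2\sqrt v)|+|\tilde A-J(\tilde v,2\sqrt v-d)|\le C\Lambda v^{-3/2}.
\]
Further, $|\partial_yJ|\le C/v$ and $|\partial_vJ|\le Cv^{-3/2}$, so $|A-\tilde A|\le C\Lambda/v$. Restricting the integral to $[0,1]$ shows that $J(v,2\sqrt v)\ge c/\sqrt v$. We can therefore fix $\eta$ so small that $A\ge c/\sqrt v$. Then $\tilde A/A\le1+C\Lambda/\sqrt{v_0}$, which is at most $e^\Delta$ once $v_0$ is fixed large enough. By \eqref{tilt}, $G(x)\le F(x)$.

\emph{Case 2: all other weights and $x$.} Now $v\le v_0+\Lambda/\eta$. Chebyshev's inequality gives $A\ge\frac34e^{-4\sqrt v}$, while $\tilde A\le1$. Hence
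\[
\frac{G(x)}{F(x)}\le\frac43\exp\Big(4\sqrt{v_0+\Lambda/\eta}-c\Lambda\Big).
\]
This is at most $1$ when $\Lambda$ exceeds an absolute constant $\Lambda_0$. If $\Lambda\le\Lambda_0$, then $v$ and $D$ are bounded by absolute constants. In that case $F(x)\ge\frac34e^{-D-2\sqrt v}$ is at least a positive absolute constant. Take $\alpha_0$ smaller than this constant and than $1/2$. \qed

\medskip\noindent\textbf{Proof of Theorem \ref{comp}(b).}
By (R2), $F(x)<7/64$ implies $x>1$. For $x\ge1$ we use induction on the number of nonzero weights, in the manner of Bobkov et al.\ (2001). With one weight, $G(x)=0$. Otherwise let $a$ be the largest weight and $r=\sqrt{1-a^2}$. Let $F_0$ and $G_0$ be the tail functions of the two sums with this term deleted. By the induction hypothesis, $G_0\le3F_0$ on $[r,\infty)$.

Suppose $1\le x\le a+r$. Then $F(x)\ge F_0(r)/2\ge7/128$ by (R2). By Lemma \ref{gauss}, $G(x)\le\tail(1)<21/128$.

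Suppose $x>a+r$. By Lemma \ref{convex} the density $f=-G'$ is convex on $[x,\infty)$, so
\[
G(x)-G(x+2a)\le a\{f(x)+f(x+2a)\}.
\]
Differentiating $G(y)=\EE G_0(y-a+aE_0)$ gives $G_0(y-a)=G(y)+af(y)$. Applying this at $y=x$ and $y=x+2a$, we obtain
\[
2G(x)\le G_0(x-a)+G_0(x+a)\le3\{F_0(x-a)+F_0(x+a)\}=6F(x).
\]
This completes the induction. \qed

\medskip\noindent\textbf{Proof of Theorem \ref{comp}(c).}
Write $\alpha=\tail(z)$ with $z>2$, and fix $1<\kappa_1<\kappa_2<\kappa_3<(z^2-1)/3$. Let $L=\sum_ia_i^3$. All limits are taken as $\max_ia_i\to0$, so that $L\to0$ and $\sum_ia_i^4=o(L)$.

The exponential sum has characteristic function $\psi(t)=\prod_je^{ia_jt}/(1+ia_jt)$. For fixed $t$,
\[
\{\psi(t)-e^{-t^2/2}\}/L\to-(it)^3e^{-t^2/2}/3 .
\]
The $j$th factor of $\psi$ and $e^{-a_j^2t^2/2}$ differ by at most $Ca_j^3|t|^3$. If $a_j\le1/4$, both have modulus at most $(1+a_j^2t^2)^{-1/2}\le(1+t^2/16)^{-8a_j^2}$. Replacing factors one at a time gives $|\psi(t)-e^{-t^2/2}|\le CL|t|^3(1+t^2/16)^{-7}$. By Fourier inversion and dominated convergence, uniformly in $x$,
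\begin{equation}\label{edge}
G(x)=\tail(x)-\tfrac13L(x^2-1)\phi(x)+o(L).
\end{equation}

For $R=\sum_ja_jg_j$ we need a lower bound with an almost optimal constant (compare Chistyakov, 2002). Let $\chi(t)=\prod_j\cos(a_jt)$ and $T=\pi/(\kappa_2L)$. By Markov's inequality, the weights with $a_j\le\kappa_1L$ have sum of squares at least $1-1/\kappa_1$. For these weights and $|t|\le T$ we have $|a_jt|\le\pi\kappa_1/\kappa_2<\pi$, so $|\cos(a_jt)|\le e^{-ca_j^2t^2}$. Replacing factors one at a time now gives
\[
|\chi(t)-e^{-t^2/2}|\le Ct^4e^{-c't^2}\sum_ja_j^4,\qquad |t|\le T,
\]
where $c,c'>0$ depend only on $\kappa_1$ and $\kappa_2$. With $m$ from (R5), integration by parts and Parseval's identity yield
\[
\big|\EE m\{T(R-x)\}-\EE m\{T(Z-x)\}\big|\le\frac{\|m'\|_1}{2\pi}\int_{-T}^T\frac{|\chi(t)-e^{-t^2/2}|}{|t|}\,dt=o(L).
\]
Since $T\to\infty$, we also have $\EE m\{T(Z-x)\}=\tail(x)-(\pi/T)\{\phi(x)+o(1)\}$. As $m$ is a minorant, uniformly in $x$,
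\begin{equation}\label{lower}
F(x)\ge\tail(x)-\kappa_2L\phi(x)+o(L).
\end{equation}

At $x_0=z-\kappa_3L$ we have $\tail(x_0)=\alpha+\kappa_3L\phi(z)+o(L)$. So \eqref{edge} and \eqref{lower} give $G(x_0)<\alpha<F(x_0)$ once $\max_ia_i$ is small enough. Then $F(x)\le\alpha$ implies $x>x_0$, and hence $G(x)<\alpha$. \qed

\medskip\noindent\textbf{Proof of Theorem \ref{main}, Corollary \ref{mc} and Proposition \ref{pert}.}
Compute all statistics from $\hat{\bm\nu}$; the setting of Section 2 is the case $\hat{\bm\nu}=\bm\nu$. By \eqref{pq} and Theorem \ref{comp}, the events in parts (a), (b) and (c) of Theorem \ref{main} imply $q\le\alpha$, $q\le3\alpha$ and $q\le\alpha$, respectively. Lemma \ref{qvalid} gives the three bounds.

Given the data, the test with random flips rejects with probability
\[
\PP\{\mathrm{Bin}(w-1,p)\le l-1\mid p\}=\PP(B>p\mid p),
\]
where $B$ is independent of the data. Condition on $B$ and use parts (a) and (b), Fatou's lemma and $\EE B=l/w$. \qed

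\medskip\noindent\textbf{Proof of Proposition \ref{finite}.}
By \eqref{pq}, Theorem \ref{comp} and Lemma \ref{Kq}, each of the two events implies $K\le\alpha$. Apply \eqref{K}. \qed

\medskip\noindent\textbf{Proof of Proposition \ref{sharp}.}
For $n\ge2\lambda$ we have $\nu_i^-\le\lambda/n$ and $V\ge\lambda/\sqrt n$, so Assumption \ref{as} holds. The total $N=\sum_iY_i$ is $\mathrm{Poisson}(\lambda)$, and with probability tending to one no $Y_i$ exceeds $1$. Given this and $N=k$, we have $S=k-\lambda$, and the flipped sum converges in distribution to a sum of $k$ signs. If $2m-2<\lambda<2m$ for an integer $m\ge1$, it follows that
\[
p\to p_{k,m}:=\PP\{\mathrm{Bin}(k,1/2)\le m-1\},
\]
which is nonincreasing in $k$. Thus $p_{k,m}<\alpha$ implies $\liminf_n\PP(p\le\alpha)\ge\PP(N\ge k)$. As $\lambda\uparrow2m$, this bound tends to $s_{k,m}=\PP\{\mathrm{Poisson}(2m)\ge k\}$. Parts (a) and (b) follow from these values:
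\[
\begin{array}{c|ccc}
(k,m)&(6,1)&(4,1)&(13,4)\\\hline
p_{k,m}&1/64&1/16&378/8192\\
s_{k,m}&0.01656&0.14288&0.06380
\end{array}
\]

For (c), write $\alpha=\tail(z)$ with $0<z<2$, and fix $u$ with $(z^2-1)/3<u<1$. For a large integer $j$, take $k$ of the same parity within distance $1$ of $(j+u)^2/z^2$, and put $2m=k-j$. Then $z\sqrt k-j\to u$ as $j\to\infty$. The normal approximation to the symmetric binomial, with continuity correction, gives
\[
p_{k,m}=\tail\Big(\frac{j+1}{\sqrt k}\Big)+o(k^{-1/2})=\alpha-\frac{(1-u)\phi(z)+o(1)}{\sqrt k}<\alpha .
\]
By \eqref{edge} with $k$ equal weights,
\[
s_{k,m}=\PP(E_1+\dots+E_k\le k-j)=\alpha+\frac{\{u-(z^2-1)/3\}\phi(z)+o(1)}{\sqrt k}>\alpha .
\]
Finally, on $\{N\ge k\}$ we have $\max_i|\nu_i|/V\le k^{-1/2}+o_\PP(1)$, and $k^{-1/2}<\epsilon$ for large $j$. \qed

\medskip\noindent\textbf{Proof of Theorem \ref{glm}.}
Conditions (ii) and (iii) imply Assumption \ref{as}, so it remains to check \eqref{close}. We may take $r\le2$. Let $e_i=Y_i-\mu_i$. Then $\|\bm e\|\le(\sum_i|e_i|^r)^{1/r}=O_\PP(n^{1/r})$. Also $\sum_i\bm z_ie_i=O_\PP(n^{1/r})$, by the inequality $\EE|\sum_i\xi_i|^r\le2\sum_i\EE|\xi_i|^r$ for independent centred variables (von Bahr and Esseen, 1965).

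The working log-likelihood is concave in $\bm\gamma$. On the unit ball around $\bm\gamma_0$, its Hessian is at most $-cn$ times the identity, for some $c>0$. Hence $\hat{\bm\gamma}$ exists with probability tending to one, and $\hat{\bm\gamma}-\bm\gamma_0=O_\PP(n^{1/r-1})$. The estimates of $\mu_i$ and $\tilde x_i$ have errors of the same order, uniformly in $i$. Therefore
\[
\|\hat{\bm\nu}-\bm\nu\|=O_\PP\{n^{1/r-1}(n^{1/r}+n^{1/2})\}=O_\PP(n^{2/r-1}).
\]
The likelihood equation $\sum_i\bm z_i(Y_i-\hat\mu_i)=\bm0$ gives $\sum_i\hat\nu_i=\sum_i\tilde x_i(Y_i-\hat\mu_i)$. Since $\sum_i\tilde x_ih'(\eta_i)\bm z_i=\bm0$, Taylor's theorem yields
\[
\sum_i(\hat\nu_i-\nu_i)=-\sum_i\tilde x_i(\hat\mu_i-\mu_i)=O_\PP(n\|\hat{\bm\gamma}-\bm\gamma_0\|^2)=O_\PP(n^{2/r-1}).
\]
As $2/r-1<1/2$, condition (ii) gives \eqref{close}. \qed

\medskip\noindent\textbf{Proof of Theorem \ref{small}.}
Write $b=b_n$ and $\sigma^2=\sum_i(\nu_i^-)^2$. The assumptions imply $\tau_n/b\to\infty$. The terms of $\sigma^2$ are independent and lie in $[0,b^2]$, so Chernoff's bound gives
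\[
\PP(\sigma^2<\tau_n^2/2)\le\exp\{-\tau_n^2/(8b^2)\}=o(\alpha_n).
\]
Fix $\bm\nu$ with $\sigma^2\ge\tau_n^2/2$. All $o(1)$ terms below are uniform over such $\bm\nu$. Put $z_n=2\{\log(1/\alpha_n)\}^{1/2}$, so that $z_n\to\infty$ and $z_n=o\{(\sigma/b)^{1/3}\}$.

The variable $N_-$ has mean $0$ and variance $\sigma^2$. The variable $bE_0-N_-$ has mean $b$ and variance $\sigma^2+b^2$. After standardization, the $j$th cumulants of both are at most $(j-1)!(b/\sigma)^{j-2}$ in absolute value. By (R6) and $z_nb/\sigma\to0$, both $\PP(N_-\ge y)$ and $\PP(bE_0-N_-\ge y)$ equal $\{1+o(1)\}\tail(y/\sigma)$, uniformly for $|y|\le z_n\sigma$.

For $y<-z_n\sigma$ both probabilities tend to one. For $y>z_n\sigma$ the second is at most $2\tail(z_n)\le\alpha_n^2$, for large $n$. Thus, for all $y$,
\[
\PP(bE_0-N_-\ge y)\le\{1+o(1)\}\PP(N_-\ge y)+\alpha_n^2 .
\]
Substituting $y=S-N_+$ and averaging over $N_+$ gives $K\le\{1+o(1)\}q+\alpha_n^2$.

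For large $n$ we have $\alpha_n\le\alpha_0$. By Theorem \ref{comp}(a), $p\le\alpha_n$ then implies $q\le\alpha_n$, and so $K\le\{1+o(1)\}\alpha_n$. The result follows from \eqref{K}. \qed

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. \emph{Ann. Math. Statist.} 36.

Bobkov, S. G., G\"otze, F. and Houdr\'e, C. (2001). On Gaussian and Bernoulli covariance representations. \emph{Bernoulli} 7.

Canay, I. A., Romano, J. P. and Shaikh, A. M. (2017). Randomization tests under an approximate symmetry assumption. \emph{Econometrica} 85.

Cavaliere, G., Georgiev, I. and Taylor, A. M. R. (2013). Wild bootstrap of the sample mean in the infinite variance case. \emph{Econometric Reviews} 32.

Chen, L. H. Y., Goldstein, L. and Shao, Q.-M. (2011). \emph{Normal Approximation by Stein's Method}. Springer.

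Chistyakov, G. P. (2002). A new asymptotic expansion and asymptotically best constants in Lyapunov's theorem, I. \emph{Theory Probab. Appl.} 46.

De Santis, R., Goeman, J. J., Hemerik, J., Davenport, S. and Finos, L. (2025). Inference in generalized linear models with robustness to misspecified variances. \emph{J. Amer. Statist. Assoc.}; arXiv:2209.13918.

Gaffke, N. (2005). Three test statistics for a nonparametric one-sided hypothesis on the mean of a nonnegative variable. \emph{Math. Methods Statist.} 14.

Hallman, E. (2024). Extremal bounds for Gaussian trace estimation. arXiv:2411.15454.

Hemerik, J., Goeman, J. J. and Finos, L. (2020). Robust testing in generalized linear models by sign-flipping score contributions. \emph{J. R. Statist. Soc. B} 82; arXiv:1909.03796.

Hollom, L. and Portier, J. (2023). Tight lower bounds for anti-concentration of Rademacher sums and Tomaszewski's counterpart problem. arXiv:2306.07811.

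Jing, B.-Y., Shao, Q.-M. and Wang, Q. (2003). Self-normalized Cram\'er-type large deviations for independent random variables. \emph{Ann. Probab.} 31.

Lov\'asz, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. \emph{Random Structures Algorithms} 30.

Ming, J., Ramdas, A., Shen, Y., Wang, R. and Waudby-Smith, I. (2026). A triply efficient finite-sample confidence interval for bounded means. arXiv:2607.18661.

Pinelis, I. (2016). Optimal binomial, Poisson, and normal left-tail domination for sums of nonnegative random variables. \emph{Electron. J. Probab.} 21.

Romano, J. P. (1990). On the behavior of randomization tests without a group invariance assumption. \emph{J. Amer. Statist. Assoc.} 85.

Samuel-Cahn, E. (1984). Comparison of threshold stop rules and maximum for independent nonnegative random variables. \emph{Ann. Probab.} 12.

Saulis, L. and Statulevi\v cius, V. A. (1991). \emph{Limit Theorems for Large Deviations}. Kluwer.

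Sz\'ekely, G. J. and Bakirov, N. K. (2003). Extremal probabilities for Gaussian quadratic forms. \emph{Probab. Theory Related Fields} 126.

Vaaler, J. D. (1985). Some extremal functions in Fourier analysis. \emph{Bull. Amer. Math. Soc.} 12.

Vlassis, N. and Thomas, P. S. (2026). An exact distribution-free test for means of nonnegative random variables. Preprint.
\par}

\end{document}
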